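# The Exact Communication–Loss Tradeoff of Distributed Learning on High-Dimensional Gaussian Loss Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory gives the communication cost of aggregating one round of Gaussian gradients. It does not give the cost of training, because the messages of each round determine where the next gradients are evaluated. In this paper, we determine the minimum total uplink communication needed to reach a target loss when the local losses are isotropic Gaussian random polynomials on the unit ball and the dimension tends to infinity.

For any fixed numbers of equally correlated worker nodes and of gradient rounds, the minimum is obtained by applying the Gaussian CEO sum-rate function to the squared singular values of a triangular matrix, and optimizing over the matrix and the step lengths. The converse allows biased compression, memory and interaction.

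For independent local losses and a growing number of worker nodes, not exceeding the dimension, we show that gradient aggregation is optimal among all protocols, even those with unlimited local computation. The tradeoff is then a scalar control problem, which we solve in closed form for random strongly convex quadratics and for leading eigenvectors.

## I. Introduction

Large models are commonly trained by worker nodes that hold different data and report to a parameter server. Each report has as many entries as the model has parameters, so the uplink often limits the speed of training. Quantization, error feedback and compression of gradient differences [2] reduce this cost, and one would like to know how far it can be reduced.

Zhang, Tao, Wang and Xu [1] posed the underlying question: what is the least total communication with which a target loss can be reached? They modeled the local gradients of one iteration as a common Gaussian vector plus independent Gaussian noises, as in the quadratic Gaussian CEO problem [3], [4]. They derived a sum-rate-distortion function for unbiased aggregation and combined it with an iteration count for stochastic gradient descent.

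This prices one family of algorithms, but it is not a lower bound on training, for three reasons. First, successive gradients are correlated, and their estimates may be biased, a case left open in [1]. Second, the source is not fixed in advance, since the decoder chooses where the next gradient is evaluated. Third, a worker node need not send gradients at all. It may search its own loss exhaustively and report on the result.

Earlier work addresses parts of this difficulty. Interaction in the one-round CEO problem is studied in [5], and causal coding of Gauss–Markov sources in [6], [7]. Optimal contraction factors are known within a class of quantized gradient methods [8]. The lower bounds of [9], [10] hold for arbitrary protocols, but only up to constant factors, and they do not capture the condition number. For Gaussian random polynomials, known as spherical spin glasses, the values reached by incremental algorithms and by all Lipschitz algorithms were studied in [11]–[13], without a communication constraint.

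In this paper, we extend the Gaussian model of [1] from a single gradient to the entire loss function, and answer the question exactly in that model as the dimension $d$ tends to infinity. The main contributions are as follows.

- *Closed-loop CEO theorem:* For any fixed numbers $K$ of equally correlated worker nodes and $T$ of gradient rounds, we find the optimal loss at every rate, with a strong converse (Theorem 1).
- *Optimality of gradient aggregation:* For independent local losses and $K\to\infty$ with $K\le d$, no protocol improves on gradient aggregation, even if each worker node knows its entire loss (Theorem 2). No convexity is assumed.
- *Communication cost analysis:* In the setting of Theorem 2, we give the exact cost of minimizing a random strongly convex quadratic, for every condition number and accuracy. We also show that reaching a fraction $\sin\vartheta$ of the top eigenvalue of a sum of Gaussian symmetric matrices costs exactly $\vartheta\tan\vartheta$ nats per coordinate per worker node.

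The achievability combines the orthogonal steps of [11], [12] with Gaussian test channels. The converse of Theorem 1 builds on Oohama's splitting of the sum rate [4]. The main new argument is the converse of Theorem 2, which extracts a gradient method from an arbitrary protocol. It uses the Gaussian pinning technique of [14], [15].

Sections II and III describe the model and the problem. Section IV states the main results, Section V gives a scalar formula, and Section VI evaluates it. Section VII concludes. The appendices contain the remaining proofs.

## II. Basics of Distributed Learning

### A. System Model

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Fix a nonzero polynomial $\xi(q)=\sum_{p=1}^{p_0}\gamma_p^2q^p$. A *landscape* is a random polynomial

$$h(w)=\sum_{p=1}^{p_0}\gamma_p\langle\theta^{(p)},w^{\otimes p}\rangle,\tag{1}$$

where the tensors $\theta^{(p)}$ have independent $\mathcal N(0,1/d)$ entries. Thus $\mathbb E\,h(x)h(x')=\xi(\langle x,x'\rangle)/d$. Such functions have been used as models of neural network losses [16].

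Let $h_0,\dots,h_K$ be independent landscapes. Let $\sigma_X\ge0$, $\sigma_N>0$ and $\sigma^2=\sigma_X^2+\sigma_N^2/K$, and fix a weight decay $\lambda\ge0$. The local and global losses are

$$F_k(w)=\frac\lambda2\|w\|^2-\frac{\sigma_Xh_0(w)+\sigma_Nh_k(w)}{\sigma},\qquad F(w)=\frac1K\sum_{k=1}^KF_k(w)=\frac\lambda2\|w\|^2-H(w).\tag{2}$$

The normalization makes $H$ a landscape, and $F(0)=0$. We write

$$\beta=\sigma_X^2/\sigma^2\in[0,1),\qquad\alpha=1-\beta.$$

The local losses are independent when $\beta=0$.

### B. Gradient Distribution

At a fixed $w$, the random part of the $k$-th local gradient is proportional to $X+N_k$, where $X=\sigma_X\nabla h_0(w)$ and $N_k=\sigma_N\nabla h_k(w)$. These are independent centered Gaussian vectors, as in Assumptions 1 and 2 of [1]. Model (2) also specifies how gradients at different points are related. Its noise represents differences between local datasets and is not redrawn at each iteration.

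## III. Problem Formulation

### A. Protocols

At each step of a protocol, the server selects a worker node, which sends one bit. Both the selection and the bit may depend on all earlier bits and on shared randomness. As in [1], the downlink is not counted. Finally the server outputs $w\in\mathbb B$. The protocol has *rate* $R$, in nats per coordinate per worker node, if it always uses at most $KdR/\ln2$ bits in total.

We consider two classes.

- A *$T$-round gradient protocol* has $T$ phases. Each begins with the server broadcasting a point $x\in\mathbb B$, and worker node $k$ learning $F_k(x)$ and $\nabla F_k(x)$. Worker nodes remember everything they have learned.
- In an *unrestricted protocol*, worker node $k$ knows the function $F_k$ from the start.

We call $G$ the *optimal loss reduction* of a class at rate $R$ if, for every $\epsilon>0$, the following hold as $d\to\infty$. Some sequence of rate-$R$ protocols has $\mathbb P(F(w)\le-G+\epsilon)\to1$, and every such sequence has $\mathbb P(F(w)\le-G-\epsilon)\to0$.

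### B. The Cost of One Aggregation

The sum-rate-distortion function of [1] is

$$R_{\rm sum}(D)=\frac K2\ln\Big(1+\frac{\sigma_N^2}{KD-\sigma_N^2}\Big)+\frac12\ln\Big(1+\frac{\sigma_X^2}D\Big).$$

We express it through $m=\sigma^2/(\sigma_X^2+D)$, the fraction of the variance of the average gradient that the server recovers. It becomes

$$\varphi(m)=-\frac K2\ln(1-m)+\frac{K-1}2\ln(1-\beta m).\tag{3}$$

This function increases from $0$ to $\infty$ on $[0,1)$. We apply it to symmetric matrices through their eigenvalues.

## IV. Communication–Loss Results

### A. Gradient Protocols

Given $0\le q_0\le\dots\le q_T\le1$, put $b_1=\xi'(q_0)$ and $b_i=\xi'(q_{i-1})-\xi'(q_{i-2})$ for $i\ge2$.

**Theorem 1.** *Fix $\xi,\lambda,K,T,\beta$ and $R>0$. The optimal loss reduction of $T$-round gradient protocols is*

$$G_T(R)=\max_{q,V}\Big\{\sum_{1\le i\le t\le T}\sqrt{b_i(q_t-q_{t-1})}\;V_{it}-\frac\lambda2q_T\Big\},\tag{4}$$

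*where $q$ is as above and $V$ ranges over upper triangular $T\times T$ matrices with*

$$\|V\|_{\rm op}<1,\qquad\operatorname{tr}\varphi(VV^\top)\le KR.$$

*Proof.* We give the idea here and the full proof in Appendices B and C. Each round exposes new Gaussian vectors, and the model can then move in one new direction. The loss reduction is determined by the correlations $V_{it}$ between the innovation of round $i$ and the direction chosen in round $t$. A direction cannot be correlated with a later innovation, so $V$ is triangular. In the singular bases of $V$, the coding problem splits into scalar CEO problems, whose total cost can be attained causally. ∎

**Remark 1.** The number $q_t$ is the squared norm of the model after round $t$. The sum of one-round costs over iterations in [1] is replaced by a sum over singular values:

$$\operatorname{tr}\varphi(VV^\top)=-\frac K2\ln\det(I-VV^\top)+\frac{K-1}2\ln\det(I-\beta VV^\top).$$

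The second term is the saving due to correlation between worker nodes. Since $\ln(1-\beta m)\ge\beta\ln(1-m)$, correlation reduces the total cost of any target loss by a factor of at most $(K\sigma_X^2+\sigma_N^2)/(\sigma_X^2+\sigma_N^2)$.

### B. Unrestricted Protocols

For $Q\in[0,1]$ and a measurable function $a\ge0$ on $[0,Q]$, put

$$P(q)=\xi'(q)-\int_0^qa(s)^2ds.$$

With the convention $0/0=0$, define

$$G(R)=\sup_{Q,a}\Big\{\int_0^Q\Big(a(q)-\frac\lambda2\Big)dq\ :\ P\ge0,\ \ \frac12\int_0^Q\frac{a(q)^2}{P(q)}dq\le R\Big\}.\tag{5}$$

**Theorem 2.** *Fix $\xi,\lambda$ and $R>0$. Let $\beta=0$, and let $K=K(d)\le d$ tend to infinity, however slowly. The optimal loss reduction of unrestricted protocols is $G(R)$. It is approached within any $\epsilon>0$ by gradient protocols whose number of rounds does not depend on $K$ or $d$.*

*Proof.* Achievability follows from Lemma 1 below and Appendix B. The converse is in Appendix D. Its idea is to follow the conditional mean of the final output as the transcript is revealed. With many worker nodes, a single bit can change the curvature of the server's estimate of $H$ only slightly. The loss reduction is therefore a sum of first-order terms along this path. The local gradients along the path behave like Brownian motions, and the transcript must pay for tracking them. ∎

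**Remark 2.** In (5), $\xi'(q)$ is the energy of the gradient at squared radius $q$, and $P(q)$ is the part unknown to the server. Learning an amount $a^2dq$ of it costs $a^2dq/(2P)$ nats. Moving along what has just been learned increases $H$ by $a\,dq$.

## V. Explicit Formula for Independent Losses

**Lemma 1.** *Let $\beta=0$. Then $G_T(R)$ is the maximum of*

$$\sum_{t=1}^T\sqrt{(S_t-S_{t-1})(q_t-q_{t-1})}-\frac\lambda2q_T$$

*over $q$ and $0=S_0\le\dots\le S_T$ satisfying*

$$S_t\le\xi'(q_{t-1}),\qquad\frac12\sum_{t=1}^T\ln\Big(1+\frac{S_t-S_{t-1}}{\xi'(q_{t-1})-S_t}\Big)\le R.\tag{6}$$

*In particular it does not depend on $K$. Moreover, $\sup_TG_T(R)=G(R)$.*

*Proof.* Let $v_t$ be the columns of $V$. Put

$$c_t=(\sqrt{b_1},\dots,\sqrt{b_t},0,\dots,0)^\top,\qquad C_t=I-\sum_{j\le t}v_jv_j^\top,\qquad S_t=\sum_{j\le t}\langle c_j,v_j\rangle^2.$$

The sum in (4) equals $\sum_t\langle c_t,v_t\rangle\sqrt{q_t-q_{t-1}}$. Triangularity gives $c_t^\top C_{t-1}c_t=\xi'(q_{t-1})-S_{t-1}$. By the Cauchy–Schwarz inequality,

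$$\frac{\det C_t}{\det C_{t-1}}=1-v_t^\top C_{t-1}^{-1}v_t\le1-\frac{S_t-S_{t-1}}{\xi'(q_{t-1})-S_{t-1}}.$$

Hence the constraint $-\frac12\ln\det C_T\le R$ implies (6). Equality holds when $v_t$ is a multiple of $C_{t-1}c_t$. This choice is triangular and realizes any $S$ satisfying (6), which proves the first claim.

Given $S$, take $a^2=(S_t-S_{t-1})/(q_t-q_{t-1})$ on each nonempty interval $(q_{t-1},q_t)$. As $\xi'$ is nondecreasing, this is feasible in (5), so $G_T\le G$.

Conversely, given $(Q,a)$, take $q_t=tQ/T$ and $S_t=\int_0^{q_{t-1}}a^2$ for $t\ge1$. The first logarithm in (6) vanishes, and the $t$-th is at most $\int_{q_{t-2}}^{q_{t-1}}a^2/P$. By Cauchy–Schwarz, the objective is at least $\int_0^{Q-Q/T}a-\lambda Q/2$. Let $T\to\infty$. ∎

## VI. Communication Cost Analysis

Throughout this section we are in the setting of Theorem 2. A task has *threshold rate* $R^*$ if it can be solved with probability tending to one at every $R>R^*$, while the success probability tends to zero at every $R<R^*$. Both corollaries are proved in Appendix E.

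### A. Strongly Convex Quadratics

Let $\xi(q)=\gamma^2q+q^2/2$ and $\lambda=\rho+1/\rho$, where $0<\rho<1$ and $0<\gamma^2<\rho^{-2}-1$. Then

$$F(w)=\tfrac12w^\top(\lambda I-W)w-\gamma\langle\theta^{(1)},w\rangle,$$

where $W$ is a Gaussian orthogonal ensemble (GOE) matrix whose spectrum converges to $[-2,2]$. The condition number of $F$ tends to $\kappa=(1+\rho)^2/(1-\rho)^2$. By the semicircle law, the minimizer has squared norm tending to $\gamma^2\rho^2/(1-\rho^2)<1$, and $\min F\to-\gamma^2\rho/2$.

**Corollary 1.** *For $0<\epsilon<1$, the threshold rate for achieving $F(w)-\min F\le\epsilon\,(F(0)-\min F)$ is*

$$R^*=\frac{\ln(1/\epsilon)+\rho^2\ln\big(1-(1-\epsilon)\rho^2\big)}{2(1-\rho^2)},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{7}$$

**Remark 3.** As $\epsilon\to0$,

$$R^*\sim\frac{(\sqrt\kappa+1)^2}{8\sqrt\kappa}\ln\frac1\epsilon.$$

As $\kappa\to1$, (7) becomes Shannon's $\frac12\ln(1/\epsilon)$. For large $\kappa$ and small $\epsilon$, it amounts to half a nat for each of the $\frac14\sqrt\kappa\ln(1/\epsilon)$ iterations of the Chebyshev method. In this example the global loss is convex, but the local losses are not.

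### B. Leading Eigenvectors

Let $\xi(q)=q^2/2$ and $\lambda=0$. Each worker node holds an independent GOE matrix, and $H(w)=\frac12w^\top Ww$ for their normalized sum $W$. Thus $\max_{\mathbb B}H\to1$.

**Corollary 2.** *For $0<\vartheta<\pi/2$, the threshold rate for finding $w\in\mathbb B$ with $w^\top Ww\ge\lambda_{\max}(W)\sin\vartheta$ is $\vartheta\tan\vartheta$.*

**Remark 4.** Relative error $\epsilon$ therefore costs about $\pi/\sqrt{8\epsilon}$. A single worker node could instead quantize its own eigenvector at rate $O(\ln(1/\epsilon))$. So the assumption $K\to\infty$ cannot be dropped from Theorem 2.

**Remark 5.** For general $\xi$ with $\gamma_1=\lambda=0$, the curve $G(R)$ increases to $\int_0^1\sqrt{\xi''}$, the algorithmic threshold of [11], [13]. For the lower bound, take $a=\sqrt{\xi''}\,\mathbf 1\{q>\eta\}$ with $\eta$ small. For the upper bound, use $2a\le\sqrt{\xi''}+a^2/\sqrt{\xi''}$ and $\int(\xi''-a^2)/\sqrt{\xi''}\ge0$. The latter holds because $P\ge0$ and $1/\sqrt{\xi''}$ is nonincreasing.

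## VII. Conclusion

We determined the total uplink communication needed to reach a target loss on high-dimensional Gaussian polynomial landscapes. For gradient protocols it is a matrix form of the CEO sum-rate function. With many independent worker nodes, unrestricted local computation does not improve on gradient aggregation.

The unrestricted tradeoff is not determined here for correlated losses or for fixed $K$. Fresh mini-batch noise, downlink cost and computationally efficient quantizers are also left for future work.

## Appendix A. Preliminaries

We write $o(1)$ for a quantity tending to zero in probability, unless stated otherwise. In the converses we fix the randomness of the protocol to maximize its success probability, so the protocol is deterministic. We also pad its transcript to a fixed length.

The inputs consistent with a partial transcript form a product set. Hence independent inputs remain independent given that transcript, and each bit changes the conditional law of its sender's input only.

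Let $\Pi$ be the full transcript, of $n$ bits, and let $\mathbb P(\Pi)$ be its probability. The conditional law of the inputs has relative entropy $\ln(1/\mathbb P(\Pi))$ with respect to the prior. Counting transcripts gives

$$\mathbb E\ln\frac1{\mathbb P(\Pi)}\le n\ln2,\qquad\mathbb P\Big(\ln\frac1{\mathbb P(\Pi)}>n\ln2+\sqrt d\Big)\le e^{-\sqrt d}.\tag{8}$$

The next lemma is a form of the Gaussian conditioning used to analyze message passing [17]. For a multi-index $\omega=(\omega_0,\dots,\omega_{T-1})$ of degree less than $p_0$, define its *level* $\ell(\omega)$ as the least $t\ge1$ such that $\omega_s=0$ for all $s\ge t$. Define $c_\omega\ge0$ by

$$\xi'\Big(\sum_{s<T}x_s^2\Big)=\sum_\omega c_\omega^2x^{2\omega}.$$

**Lemma 2.** *Let $u_0$ be a fixed unit vector, and extend it successively to orthonormal vectors $u_0,\dots,u_T$. Put $U_t=\operatorname{span}(u_0,\dots,u_t)$. Suppose $u_t$ depends on the landscapes only through the restrictions of the $h_k$ and $\nabla h_k$ to $U_{t-1}$.*

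*Then there are independent $\mathcal N(0,I_d/d)$ vectors $Z_{k,\omega}$, and polynomials $\varepsilon_k$ of degree at most $p_0$ in $T+1$ variables, such that for $x=\sum_{s\le t}x_su_s$,*

$$h_k(x)=\sum_{s=1}^tx_s\sum_{\ell(\omega)\le s}c_\omega x^\omega\langle Z_{k,\omega},u_s\rangle+\varepsilon_k(x_0,\dots,x_t,0,\dots,0)\qquad(t\le T),\tag{9}$$

$$\nabla h_k(x)\equiv\sum_{\ell(\omega)\le t+1}c_\omega x^\omega Z_{k,\omega}\pmod{U_t}\qquad(t<T).\tag{10}$$

*The coefficients of the $\varepsilon_k$ are further independent centered Gaussians, with variances $O(1/d)$ that depend neither on $k$ nor on how the $u_t$ are chosen. The vectors of level $t$ are independent of everything observed or drawn up to the choice of $u_{t-1}$.*

*Proof.* In any orthonormal basis, the monomial coefficients of a landscape are independent centered Gaussians. The coefficient of $x^e$ has variance $1/d$ times the coefficient of $x^{2e}$ in $\xi(\|x\|^2)$. For the monomial $x^\omega x_s$ with $s\ge\ell(\omega)$, this variance is $c_\omega^2/d$.

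Split $h_k$ according to its degree in the variables of $U_{t-1}^\perp$. The restrictions to $U_{t-1}$ reveal exactly the parts of degree zero and one. By induction, the remaining part has its prior law given the past. That law is invariant under rotations of $U_{t-1}^\perp$, so $u_t$ may be taken as the next basis vector.

Passing to $U_t$ reveals two kinds of fresh coefficients.

- Those of $x^\omega x_s$ with $\ell(\omega)=t+1$ and $s>t$ define the projection of $c_\omega Z_{k,\omega}$ onto $U_t^\perp$.
- Those of the monomials in $x_0,\dots,x_t$ divisible by $x_t^2$ go into $\varepsilon_k$.

The initial step $t=0$ is the same, except that all powers of $x_0$ go into $\varepsilon_k$. Complete the undefined components of each $Z_{k,\omega}$ by independent Gaussians. Collecting monomials gives (9) and (10). ∎

We also use the Gaussian maximum entropy bound in the following form.

**Lemma 3.** *Let $\nu_0$ be the centered Gaussian law of $Z=(Z_1,\dots,Z_n)\in(\mathbb R^N)^n$ with covariance $\Sigma\otimes I_N/N$, where $\Sigma\succ0$. For any law $\nu$ with finite second moments, any $n\times n$ matrix $A$ with $|\det A|=1$, fixed vectors $z_i$ and numbers $D_i>0$,*

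$$\frac2N\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\operatorname{tr}\big(\Sigma^{-1}\operatorname{Gram}Z\big)+\ln\det\Sigma-\sum_i\Big(\ln D_i+\frac{\mathbb E_\nu\|(AZ)_i-z_i\|^2}{D_i}\Big).$$

*Proof.* Let $\nu_1$ make the vectors $(AZ)_i-z_i$ independent $\mathcal N(0,D_iI/N)$. Expand $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\ln(d\nu_1/d\nu_0)$. ∎

## Appendix B. Achievability of Theorems 1 and 2

Take a feasible pair $(q,V)$. Set to zero the rows with $b_i=0$, which preserves the objective and cannot increase a singular value. Shrink $V$ slightly, so that $\operatorname{tr}\varphi(VV^\top)<KR$.

*Sources.* Put $w_0=\sqrt{q_0}$ and $w_t=\sqrt{q_t-q_{t-1}}$. In round $t$ the server broadcasts $\sum_{s<t}w_su_s$, and its output is $w=\sum_{s\le T}w_su_s$. Define

$$Y_{k,i}=b_i^{-1/2}\sum_{\ell(\omega)=i}c_\omega w^\omega\big(\sqrt\beta Z_{0,\omega}+\sqrt{K\alpha}\,Z_{k,\omega}\big),\qquad Z_i=\frac1K\sum_kY_{k,i},$$

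omitting indices with $b_i=0$. Since $\sum_{\ell(\omega)=i}c_\omega^2w^{2\omega}=b_i$, the $Z_i$ are independent $\mathcal N(0,I/d)$ vectors.

By (10), worker node $k$ obtains $Y_{k,i}$ modulo $U_{i-1}$ in round $i$. It uses the difference of its last two gradients, or its first gradient if $i=1$. Shared randomness supplies the remaining components.

*Test channels.* Let $v_t$ be the columns of $V$, and put

$$M_t=\sum_{j\le t}v_jv_j^\top,\qquad\Lambda_t=(I-M_t)^{-1}-I.$$

By the Sherman–Morrison formula, $\Lambda_t-\Lambda_{t-1}=\psi_t\psi_t^\top$ for a vector $\psi_t$ supported on $\{i\le t:b_i>0\}$. Suppose for now that in round $t$ worker node $k$ sends

$$O_{k,t}=\sum_i(\psi_t)_iY_{k,i}+\mathcal N(0,KI/d),$$

with independent noise. The average over $k$ is $\sum_i(\psi_t)_iZ_i+\mathcal N(0,I/d)$.

Given $t$ such averages, each coordinate of $(Z_i)_i$ has error covariance $(I+\Lambda_t)^{-1}/d=(I-M_t)/d$. The normalized innovations $E_t$ of the averages are therefore independent $\mathcal N(0,I/d)$ vectors with $\mathbb E\langle Z_i,E_t\rangle=V_{it}$, after a choice of signs.

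The server obtains $u_t$ by orthonormalizing $E_t$ against $U_{t-1}$. By the law of large numbers, $\langle Z_i,u_t\rangle=V_{it}+o(1)$. By (9), $-F(w)$ converges to the objective in (4).

*Rate.* Multiplied by $d$, the covariance matrix of one coordinate of $(Y_{k,i})_k$ has eigenvalue $K$ once and $K\alpha$ with multiplicity $K-1$. The mutual information per coordinate between all the $Y$'s and all the $O$'s is thus

$$\frac12\ln\det(I+\Lambda_T)+\frac{K-1}2\ln\det(I+\alpha\Lambda_T)=\operatorname{tr}\varphi(VV^\top).\tag{11}$$

We generate the messages in order by rejection sampling, as in [18]. For one message, let $p$ be its density given the sender's data, and $p'$ its density given the earlier messages. Then $\ln(p/p')$ is a sum of $d$ i.i.d. sub-exponential terms, with mean $J$ say. By the chain rule, the values $J$ of all the messages sum to (11).

Put $M=e^{d(J+\eta)}$. Draw $\lceil Me^{d\eta}\rceil$ shared samples from $p'$. The sender accepts each with probability $\frac p{Mp'}\mathbf 1\{p\le Mp'\}$ and sends the first accepted index, or any index if there is none.

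If $\pi_0$ is the $p$-probability of $\{p>Mp'\}$, the result is within total variation distance $\pi_0+\exp(-(1-\pi_0)e^{d\eta})$ of $p$. Chernoff's bound gives $\mathbb E\pi_0\le e^{-cd}$. For small $\eta$, we obtain a rate-$R$ protocol that agrees with the ideal scheme except with probability $O(KTe^{-cd})$.

When $\beta=0$, neither $J$, nor $c$, nor the law of the averaged variables depends on $K$. The proof therefore also covers growing $K\le d$. ∎

## Appendix C. Converse of Theorem 1

**Lemma 4.** *Fix $n\ge T$. Let $X_i,N_{k,i}$, for $i\le n$ and $k\le K$, be independent $\mathcal N(0,I/d)$ vectors. Worker node $k$ holds $Y_{k,i}=\sqrt\beta X_i+\sqrt{K\alpha}N_{k,i}$ for all $i$. Put $Z_i=K^{-1}\sum_kY_{k,i}$.*

*If a rate-$R$ protocol outputs orthonormal vectors $u_1,\dots,u_T$, then every subsequential limit in law $\hat V$ of $(\langle Z_i,u_t\rangle)_{i,t}$ satisfies $\|\hat V\|_{\rm op}<1$ and $\operatorname{tr}\varphi(\hat V\hat V^\top)\le KR$ almost surely.*

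*Proof.* In this proof, errors in inner products tend to zero in $L^1$, because Gaussian norms have bounded moments. They therefore remain $o(1)$ under conditional expectations.

Append $O(\ln d)$ bits in which each worker node announces the numbers $\langle Y_{k,i},u_t\rangle$, truncated at $\pm d$ and rounded to precision $1/d$. The matrix of interest is then within $o(1)$ of a $\Pi$-measurable matrix of operator norm at most one.

Rotate the indices $i$ and $t$ by the singular vectors of this matrix. Call its singular values $v_1,\dots,v_T$, and put $v_i=0$ for $i>T$. The Gram matrix of all the $X$'s and $N$'s is $I+o(1)$, also after the rotation.

Let $\bar N_i=K^{-1/2}\sum_kN_{k,i}$, so that $Z_i=\sqrt\beta X_i+\sqrt\alpha\bar N_i$. Before the rotation, the vectors $\sqrt\alpha X_i-\sqrt\beta\bar N_i$ are independent of the inputs. Their inner products with the $u_t$ are thus $o(1)$. Hence for $i\le T$,

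$$\langle X_i,u_i\rangle=\sqrt\beta v_i+o(1),\qquad\langle\bar N_i,u_i\rangle=\sqrt\alpha v_i+o(1).$$

In particular,

$$\mathbb E\big[\|X_i-\sqrt\beta v_iu_i\|^2\,\big|\,\Pi\big]=1-\beta v_i^2+o(1).\tag{12}$$

Let $\mu_{k,i}=\mathbb E[N_{k,i}|\Pi,X]$ and $\bar\mu_i=K^{-1/2}\sum_k\mu_{k,i}$. Given $(\Pi,X)$, the noises of different worker nodes are independent. So for $k\ne l$,

$$\langle\mu_{k,i},\mu_{l,i}\rangle=\mathbb E[\langle N_{k,i},N_{l,i}\rangle|\Pi,X]=o(1),$$

and therefore $K^{-1}\sum_k\|\mu_{k,i}\|^2=\|\bar\mu_i\|^2+o(1)$.

The vector $u_i-\sqrt\beta v_iX_i$ is a function of $(\Pi,X)$. Its squared norm is $1-\beta v_i^2+o(1)$, and its inner product with $\bar\mu_i$ is $\sqrt\alpha v_i+o(1)$. Thus $\|\bar\mu_i\|^2\ge\alpha v_i^2/(1-\beta v_i^2)-o(1)$, and

$$\mathbb E\Big[\frac1K\sum_k\|N_{k,i}-\mu_{k,i}\|^2\,\Big|\,\Pi,X\Big]\le\frac{1-v_i^2}{1-\beta v_i^2}+o(1).\tag{13}$$

Both (12) and (13) hold trivially for $i>T$.

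By the chain rule,

$$\ln\frac1{\mathbb P(\Pi)}=\mathrm{KL}(P_{X|\Pi}\|P_X)+\mathbb E\big[\mathrm{KL}(P_{N|\Pi,X}\|P_N)\,\big|\,\Pi\big].$$

Apply Lemma 3 to the two terms, in dimensions $d$ and $Kd$, with $\Sigma=I$ and $A$ the rotation. By (8), (12) and (13), for every $\eta>0$,

$$KR+o(1)\ge-\frac12\sum_i\ln(1-\beta v_i^2)-\frac K2\sum_i\ln\Big(\frac{1-v_i^2}{1-\beta v_i^2}+\eta\Big).$$

Pass to the limit in law and let $\eta\downarrow0$. The right side becomes $\sum_i\varphi(v_i^2)$. ∎

Now take a $T$-round gradient protocol. By Gram–Schmidt, choose $u_0,\dots,u_T$ so that the point broadcast in round $t$ lies in $U_{t-1}$ and the output is $w=\sum_sw_su_s$. Lemma 2 applies.

By (9) and (10), worker node $k$ can compute all its observations from the transcript, the vectors $\sqrt\beta Z_{0,\omega}+\sqrt{K\alpha}Z_{k,\omega}$, and the polynomial $\sqrt\beta\varepsilon_0+\sqrt{K\alpha}\,\varepsilon_k$. Regard the coefficients of this polynomial as rescaled first coordinates of additional source vectors, and add unused sources if needed. The protocol is then of the kind covered by Lemma 4.

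Pass to a subsequence along which $(w_0,\dots,w_T)$ and the matrix in Lemma 4 converge jointly in law. In the limit, put $q_t=\sum_{s\le t}w_s^2$ and

$$V_{it}=b_i^{-1/2}\sum_{\ell(\omega)=i}c_\omega w^\omega\hat V_{\omega t},$$

with a zero row when $b_i=0$.

The nonzero rows of the matrix multiplying $\hat V$ are orthonormal. Hence the singular values of $V$ are at most those of $\hat V$, and $V$ meets the rate constraint. A vector of level $i$ is independent of $u_t$ for $t<i$, so $V$ is upper triangular. By (9), $-F(w)$ converges in law to

$$\sum_{i\le t}\sqrt{b_i}\,w_tV_{it}-\frac\lambda2q_T.$$

After absorbing the signs of the $w_t$ into the columns of $V$, this is at most $G_T(R)$ almost surely. Every subsequence has such a further subsequence, which proves the converse. ∎

## Appendix D. Converse of Theorem 2

Here $H=K^{-1/2}\sum_kh_k$, and the protocol has $n=\lfloor KdR/\ln2\rfloor$ bits. We identify a polynomial of the form (1) with its array of tensor entries, and write $\|\cdot\|$ for the Euclidean norm of the array. Constants $C$ depend only on $\xi$. On $\mathbb B$, such a polynomial $f$, its gradient and its Hessian are bounded by $C\|f\|$. Hessians are measured in operator norm.

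For a family $(f_k)$, write $[f]=K^{-1/2}(f_1,\dots,f_K)$. Let $\mathcal F_t$ be generated by the first $t$ bits, and define

$$\mu_{k,t}=\mathbb E[h_k|\mathcal F_t],\qquad m_t=\mathbb E[H|\mathcal F_t],\qquad\zeta(x)=[\nabla h(x)],\qquad g_t(x)=[\nabla\mu_t(x)].$$

### Step 1: Basic bounds

Each bit changes only one of the martingales $\mu_{k,t}$. So for stopping times $\tau\le\tau'$ and bounded $\mathcal F_\tau$-measurable linear maps $A_k$,

$$\mathbb E\Big\|\sum_kA_k(\mu_{k,\tau'}-\mu_{k,\tau})\Big\|^2=\sum_k\mathbb E\|A_k(\mu_{k,\tau'}-\mu_{k,\tau})\|^2.\tag{14}$$

A law with mean $\mu$ has relative entropy at least $d\|\mu\|^2/2$ with respect to $\mathcal N(0,I/d)$. With (8) and (14), this gives

$$\mathbb E\|m_n\|^2=\mathbb E\|[\mu_n]\|^2\le2R.\tag{15}$$

Define

$$B_0=\max_p\ \sup\Big|\sum_ka_k\langle\theta_k^{(p)},v_1\otimes\dots\otimes v_p\rangle\Big|,\qquad B=B_0+\max_t\mathbb E[B_0|\mathcal F_t],$$

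where the supremum is over unit vectors $a\in\mathbb R^K$ and $v_i\in\mathbb R^d$. Since $K\le d$, the standard net argument gives $\mathbb P(B_0>r)\le e^{Cd-dr^2/8}$. By Doob's inequality, every moment of $B$ is bounded uniformly in $K$ and $d$. We will use the following consequence of the definition.

**(B)** For every unit vector $a$ and every $t$, the polynomials $\sum_ka_kh_k$ and $\sum_ka_k\mu_{k,t}$, their gradients and their Hessians are bounded by $CB$ on $\mathbb B$.

Next,

$$\sup_{x,x'\in\mathbb B}\big|\langle\zeta(x),\zeta(x')\rangle-\xi'(\langle x,x'\rangle)\big|=o(1).\tag{16}$$

Indeed, for fixed $x,x'$ the inner product has mean $\xi'(\langle x,x'\rangle)+O(1/d)$. The norms $\|\zeta(x)\pm\zeta(x')\|$ are $C/\sqrt{Kd}$-Lipschitz functions of standard Gaussians, so a deviation of fixed size has probability $O(e^{-cKd})$. A net of $\mathbb B^2$ of fixed mesh has $e^{O(d)}$ points, and $K\to\infty$. Finally, $\zeta$ is bounded by $CB$ and is $CB$-Lipschitz, so the estimate extends from the net.

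### Step 2: Blocks of the transcript

Fix $\delta\in(0,1)$ and an integer $L$. Let $\tau_0=0$, and let $\tau_j$ be the first $t>\tau_{j-1}$ at which

$$\|m_t-m_{\tau_{j-1}}\|^2+\|[\mu_t-\mu_{\tau_{j-1}}]\|^2\ge\delta,$$

or $n$ if there is none. From now on a subscript $j\le L$ refers to time $\tau_j$, and $\Delta_j$ denotes the increment from $j-1$ to $j$. By (15) and orthogonality of martingale increments,

$$\mathbb P(\tau_L<n)\le\frac{4R}{\delta L}.\tag{17}$$

Before the last bit of a block, both increments have norm less than $\sqrt\delta$. The last bit affects one worker node, whose contribution carries a factor $K^{-1/2}$ and is controlled by (B). Hence, with $\delta'=C(\sqrt\delta+B/\sqrt K)=C\sqrt\delta+o(1)$,

$$\nabla\Delta_jm\ \text{ and }\ \Delta_jg\ \text{ are }\delta'\text{-Lipschitz on }\mathbb B,\qquad\sup_{\mathbb B}\|\Delta_jg\|\le\delta'.\tag{18}$$

### Step 3: A path leading to the output

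For the analysis only, let $y=\sqrt s\,w+z$, where $z\sim\mathcal N(0,I_d)$ is independent of the inputs. Put

$$x_j=\mathbb E[w|\mathcal F_j,y],\qquad\Gamma_j=\operatorname{Cov}(w|\mathcal F_j,y),\qquad q_j=\|x_j\|^2.$$

We use the identity $\frac d{ds}\mathbb E\operatorname{tr}\Gamma_j=-\mathbb E\|\Gamma_j\|_F^2$ [15, Eq. (2.25)], applied conditionally on $\mathcal F_j$. Since $\operatorname{tr}\Gamma_j\le1$, we can fix $s\in[0,\frac12\ln K]$ with

$$\sum_{j=0}^L\mathbb E\|\Gamma_j\|_F^2\le\frac{2(L+1)}{\ln K}\to0.$$

Suppose a random $x'\in\mathbb B$ has mean $x$ and covariance $\Gamma$. Then for any linear map $A$ and $p\le p_0$,

$$\mathbb E\|A(x'^{\otimes p}-x^{\otimes p})\|^2\le C\|A\|_F^2\,\|\Gamma\|_F^{1/2}.\tag{19}$$

To see this, let $U=x'^{\otimes p}-x^{\otimes p}$, and define $U'$ from an independent copy $x''$. The left side is at most $\|A\|_F^2\|\mathbb EUU^\top\|_F=\|A\|_F^2(\mathbb E\langle U,U'\rangle^2)^{1/2}$. Also,

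$$\langle U,U'\rangle=\langle x',x''\rangle^p-\langle x',x\rangle^p-\langle x,x''\rangle^p+\|x\|^{2p}.$$

Each of the three inner products has mean $\|x\|^2$ and variance at most $3\|\Gamma\|_F$. This proves (19).

Given $(\mathcal F_i,y)$ with $i\le j$, the point $x_j$ has mean $x_i$ and covariance at most $\Gamma_i$. Together with (19) and (15), this gives

$$\Delta_jm(w)=\Delta_jm(x_j)+o(1),\qquad g_{j-1}(x_j)=g_{j-1}(x_{j-1})+o(1),\tag{20}$$

$$\langle x_i,x_j\rangle=q_i+o(1)\quad(i\le j).\tag{21}$$

In particular, $\|\Delta_jx\|^2=\Delta_jq+o(1)$.

### Step 4: Averaging over worker nodes

Conditioning on $y$ destroys the independence of the inputs, but $y$ is a weak observation. Let $\mathbb P_0$ be the law under which $y$ is standard Gaussian and independent of the inputs. Keep each $x_j$ as the same function of the transcript and $y$. The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment at most $e^s\le\sqrt K$. Hence for any random variable $\Xi$,

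$$\mathbb E_0\Xi^2=O(1/K)\quad\Longrightarrow\quad\mathbb E|\Xi|=O(K^{-1/4}).\tag{22}$$

Fix $i\le j$, and put $f_k=h_k-\mu_{k,j}$ and $\chi_k=\nabla f_k(x_i)$. Under $\mathbb P_0$, given $(\mathcal F_j,y)$, the $f_k$ are independent and centered. Let $v$ and $v_k$ be $(\mathcal F_j,y)$-measurable vectors of norm at most $CB$. Consider the four sums

$$\frac1{\sqrt K}\sum_kf_k(x_i),\qquad\frac1{\sqrt K}\sum_k\langle\chi_k,v\rangle,\qquad\frac1K\sum_k\langle\chi_k,v_k\rangle,\qquad\frac1K\sum_{k\ne l}\langle\chi_k,\chi_l\rangle.\tag{23}$$

Let $\mathsf X$ be the matrix with columns $\chi_k$. By independence, their second moments under $\mathbb P_0$ are at most the expectations of

$$\frac1K\sum_kf_k(x_i)^2,\qquad\frac{\|\mathsf X^\top v\|^2}K,\qquad\frac1{K^2}\sum_k\langle\chi_k,v_k\rangle^2,\qquad\frac{2\|\mathsf X^\top\mathsf X\|_F^2}{K^2}.$$

By (B), $\sum_kf_k(x_i)^2\le CB^2$ and $\|\mathsf X\|_{\rm op}\le CB$. All four expectations are therefore $O(1/K)$. By (22), all four sums in (23) are $o(1)$ under $\mathbb P$.

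Write $\zeta_j=\zeta(x_j)$, $\hat g_j=g_j(x_j)$ and $e_j=\zeta_j-\hat g_j$. The first and third sums give

$$H(x_L)=m_L(x_L)+o(1),\qquad\Delta_jm(x_{j-1})=o(1),\tag{24}$$

$$\langle e_j,\hat g_i\rangle=o(1)\quad(i\le j).\tag{25}$$

We also have

$$\|\nabla\Delta_jm(x_{j-1})\|^2=\|\Delta_jg(x_{j-1})\|^2+o(1).\tag{26}$$

To prove this, let $E$ and $E'$ be the values of $K^{-1/2}\sum_k\chi_k$ at the point $x_{j-1}$, at times $j-1$ and $j$ respectively. Then $E-E'=\nabla\Delta_jm(x_{j-1})$ is $(\mathcal F_j,y)$-measurable, and

$$\|E-E'\|^2=\|E\|^2-\|E'\|^2-2\langle E-E',E'\rangle.$$

The same identity holds with $[\chi]$ in place of $K^{-1/2}\sum_k\chi_k$, and its left side is then $\|\Delta_jg(x_{j-1})\|^2$. The fourth sum in (23) matches the squared norms on the right sides of the two identities. The second and third sums remove the inner products.

Finally,

$$\sup_{x\in\mathbb B}|\langle\Delta_jg(x),\hat g_{j-1}\rangle|=o(1).\tag{27}$$

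Indeed, put $v_k=\nabla\mu_{k,j-1}(x_{j-1})$ and $M=1+\max_k\|v_k\|\le1+CB$. The function in (27) is the polynomial $K^{-1}\sum_k\langle\nabla\Delta_j\mu_k(x),v_k\rangle$. Its array of tensor coefficients is $K^{-1}\sum_kA_k\Delta_j\mu_k$, where the $A_k$ are $(\mathcal F_{j-1},y)$-measurable and $\|A_k\|_{\rm op}\le CM$. Under $\mathbb P_0$ we may apply (14) given $y$. By (15), the norm of the array divided by $M$ has second moment at most $CR/K$. Now use (22).

### Step 5: The loss reduction

Put $S_j=\|\hat g_j\|^2$, so that $S_0=0$. By (20), $\Delta_j\hat g=\Delta_jg(x_j)+o(1)$. By (27) and (18),

$$\langle\Delta_j\hat g,\hat g_{j-1}\rangle=o(1),\qquad\Delta_jS=\|\Delta_jg(x_j)\|^2+o(1)\le C\delta+o(1).\tag{28}$$

On the event $\tau_L=n$ we have $x_L=w$. There, (20) and (24) give

$$H(w)=\sum_{j=1}^L\big(\Delta_jm(x_j)-\Delta_jm(x_{j-1})\big)+o(1).$$

By Taylor's formula, (18) and (26), the $j$-th term is at most

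$$\|\Delta_jg(x_j)\|\,\|\Delta_jx\|+2\delta'\|\Delta_jx\|^2+o(1).$$

Since $\sum_j\|\Delta_jx\|^2\le1+o(1)$, on this event

$$-F(w)\le\sum_{j=1}^L\sqrt{(\Delta_jS)_+(\Delta_jq)_+}-\frac\lambda2q_L+C\sqrt\delta+o(1).\tag{29}$$

### Step 6: The rate

By (16), (21) and (25),

$$\|e_j\|^2=\xi'(q_j)-S_j+o(1),\qquad\|\Delta_j\zeta\|^2=\xi'(q_j)-\xi'(q_{j-1})+o(1).\tag{30}$$

Using also (28),

$$\langle e_j,\Delta_{j+1}\zeta\rangle=\langle\zeta_j,\Delta_{j+1}\zeta\rangle-\langle\hat g_j,\,e_{j+1}-e_j+\Delta_{j+1}\hat g\rangle=o(1).\tag{31}$$

To avoid singular covariances, fix $\eta>0$ and take independent vectors $z_0,\dots,z_L\sim\mathcal N(0,\eta I/(Kd))$ in $\mathbb R^{Kd}$. Given $(\Pi,y)$, choose a subspace of $\mathbb R^d$ of dimension $d-L-1$ orthogonal to $x_0,\dots,x_L$. Let $\perp$ denote projection of each of the $K$ components onto it, and put

$$Z_j=(\zeta_j+z_0+\dots+z_j)^\perp.$$

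For a fixed path, the prior law of these vectors is Gaussian with covariance $\Sigma\otimes I/(Kd)$, where

$$\Sigma_{ij}=\xi'(\langle x_i,x_j\rangle)+\eta\,(1+\min(i,j)).$$

The first summand is a positive semidefinite matrix, so $\Sigma^{-1}$ is bounded for fixed $\eta$ and $L$. By (B), the projection removes squared norm at most $C(L+1)B^2/K$ from $\zeta_j$. Thus (16) gives $\operatorname{Gram}Z=\Sigma+o(1)$.

Define

$$\tilde P_j=(\xi'(q_j)-S_j)_++(j+1)\eta,\qquad\tilde b_j=(\xi'(q_j)-\xi'(q_{j-1}))_++\eta.$$

By (21), $\det\Sigma=\tilde P_0\prod_{j=1}^L\tilde b_j+o(1)$.

For $j<L$, put $c_j=\tilde P_j/(\tilde P_j+\tilde b_{j+1})$. The vector $Z_j-c_jZ_{j+1}-(1-c_j)\hat g_j^\perp$ is the projection of

$$(1-c_j)(e_j+z_0+\dots+z_j)-c_j(\Delta_{j+1}\zeta+z_{j+1}).$$

By (30) and (31), its squared norm is at most $D_j+o(1)$, where

$$D_j=\frac{\tilde P_j\tilde b_{j+1}}{\tilde P_j+\tilde b_{j+1}}.$$

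Likewise, $\|Z_L-\hat g_L^\perp\|^2\le D_L+o(1)$ with $D_L=\tilde P_L$. The moment bounds on $B$ make all these errors uniformly integrable, so their conditional expectations given $(\Pi,y)$ are also $o(1)$.

The conditional law of the inputs given $(\Pi,y)$ is their law given $\Pi$. By data processing, the conditional law of $Z$ has relative entropy at most $\ln(1/\mathbb P(\Pi))$ with respect to its prior. Apply Lemma 3 in dimension $K(d-L-1)=(1-o(1))Kd$, with the unit triangular matrix defined by the $c_j$. With (8), we obtain

$$R+o(1)\ge\frac12\ln\frac{\det\Sigma}{\prod_jD_j}=\frac12\sum_{j=1}^L\ln\frac{\tilde P_{j-1}+\tilde b_j}{\tilde P_j}+o(1).\tag{32}$$

### Step 7: Passing to the limit

Take any subsequential limit in law of $(q_j,S_j)_{j\le L}$, and let $\eta\downarrow0$ in (32). Almost surely the limit satisfies $0\le q_0\le\dots\le q_L\le1$ and

$$0\le\Delta_jS\le C\delta,\qquad S_j\le\xi'(q_j),\qquad\frac12\sum_{j=1}^L\ln\Big(1+\frac{\Delta_jS}{\xi'(q_j)-S_j}\Big)\le R.\tag{33}$$

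This differs from (6) in having $q_j$ in place of $q_{j-1}$. A short delay removes the difference.

There are at most $\delta^{-1/2}$ indices with $\Delta_jq>\sqrt\delta$. By Cauchy–Schwarz, they contribute at most $C\delta^{1/4}$ to $\sum_j\sqrt{\Delta_jS\,\Delta_jq}$. For every other $j$ with $\Delta_jq>0$, set

$$a^2=\Delta_jS/\Delta_jq\quad\text{on }(q_{j-1}+\sqrt\delta,\ q_j+\sqrt\delta),$$

and set $a=0$ elsewhere.

On this interval $q\ge q_j$. Hence $P\ge0$, and the integral of $a^2/P$ over the interval is at most the $j$-th logarithm in (33). So $a$ is feasible in (5) with $Q=q_L$. Discarding its part beyond $q_L$ loses at most $(\sqrt\delta\,\xi'(1))^{1/2}$ from $\int a$. Therefore

$$\sum_j\sqrt{\Delta_jS\,\Delta_jq}-\frac\lambda2q_L\le G(R)+C\delta^{1/4}.$$

Combining this with (17) and (29), and enlarging $C$,

$$\limsup_{d\to\infty}\mathbb P\big(-F(w)\ge G(R)+C\delta^{1/4}\big)\le\frac{4R}{\delta L}.$$

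The constant $C$ does not depend on $L$. Let $L\to\infty$, and then take $\delta$ small. ∎

## Appendix E. Proof of Corollaries 1 and 2

In both cases $P'=1-a^2$. For a parameter $\ell>0$, put

$$D(s)=1-\ell s+s^2,\qquad\Psi(z)=\frac12\int_0^z\frac{\ell-s}{D(s)}ds.$$

Consider the interval starting at $0$ on which $D>0$ and $z<\ell$. There $\Psi$ is increasing. Suppose $R$ lies in its range, and let $z(r)$ be its inverse. Then $z+z'/2=1/(\ell-z)$.

For a feasible control $a$, let $r(q)=R-\frac12\int_0^qa^2/P$ be the remaining rate. With $z=z(r(q))$, almost everywhere

$$a-\frac\ell2+\frac d{dq}\frac{Pz}2=a-\frac{\ell-z}2-\frac{a^2}2\Big(z+\frac{z'}2\Big)=-\frac{(a-\ell+z)^2}{2(\ell-z)}.$$

Integration gives

$$\int_0^Q\Big(a-\frac\ell2\Big)dq\le\frac{P(0)\,z(R)}2,\tag{34}$$

with equality if $a=\ell-z(r)$ and $r(Q)=0$.

*Corollary 1.* Take $\ell=\lambda=\rho+1/\rho$. Then $\Psi$ maps $[0,\rho)$ onto $[0,\infty)$, and $P(0)=\gamma^2$.

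Use the control $a=\lambda-z(r)$, which exceeds $1/\rho$, until $r=0$. As a function of $r$, $\ln P$ has the bounded derivative $2(a^2-1)/a^2$, so $P$ stays positive. Since $P'<1-\rho^{-2}$, the control stops at $Q<\gamma^2/(\rho^{-2}-1)<1$. It is therefore feasible, and $G(R)=\gamma^2z(R)/2$.

This function is strictly increasing, so the threshold rate is $\Psi((1-\epsilon)\rho)$. Formula (7) follows from

$$\frac{\lambda-s}{D(s)}=\frac1{1-\rho^2}\Big(\frac1{\rho-s}-\frac{\rho^2}{\rho^{-1}-s}\Big).$$

*Corollary 2.* Take $\ell=2\sin\vartheta$. Then $D(s)=(s-\sin\vartheta)^2+\cos^2\vartheta$ is symmetric about $\ell/2$, and

$$\Psi(\ell)=\frac\ell4\int_0^\ell\frac{ds}{D(s)}=\vartheta\tan\vartheta.$$

Since $P(0)=0$, (34) gives $G(R)\le\sin\vartheta$ whenever $R<\vartheta\tan\vartheta$.

Conversely, let $a$ increase from $0$ to $\ell$ according to $dq=c\,da/D(a)^2$, with $c$ chosen so that $Q=1$. Differentiation shows that $P=ca/D(a)\ge0$. The rate of this control is $\frac12\int_0^\ell a\,da/D(a)=\vartheta\tan\vartheta$. By the symmetry of $D$, it has $\int_0^1a\,dq=\sin\vartheta$.

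Both bounds hold for every $\vartheta$, so $G(\vartheta\tan\vartheta)=\sin\vartheta$. ∎
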